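# Limits of Two-Graph Dependence Testing via Equivariant Node Embeddings

Claude

*Autonomous unpublished manuscript*

**Abstract**

A common way to test whether two networks on the same $n$ nodes are dependent is to embed each one separately, for instance by diffusion maps, and then compare the embeddings. We determine how far this approach can be improved for two Erdős–Rényi graphs of density $1/2$ with edge correlation $\rho>0$. We allow any test, and any two embeddings that keep $b\le n$ bits per node, commute with relabeling of the nodes, and share no randomness. The smallest detectable correlation is of order $\min\{n^{-1/2},b^{-1}\}$, so one bit per node attains the same rate as $\sqrt n$ bits. The lower bound improves the known communication bound $(nb)^{-1/2}$ by a factor of order up to $n^{1/4}$, and a distance-based test attains it. For $b=o(\sqrt n)$ and $\rho=c/\sqrt n$ we also find the exact asymptotic power envelope, which is attained by correlating the two degree sequences.

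*Keywords:* correlated random graphs, diffusion maps, permutation equivariance, hypercontractivity, power envelope

## 1 Introduction

Many data sets record several networks on one set of nodes, such as two kinds of ties among the same people or two kinds of connections among the same brain regions. A first question is whether the networks are dependent. Lee, Shen and Vogelstein (2017) proposed a model-free test between a graph and its nodal attributes, and extended it to two graphs in their Corollary 1(2). Each graph is replaced by its own diffusion map (Coifman and Lafon, 2006), and a distance-based correlation is computed between the two point clouds. Later tests also embed each graph separately (Wen and Szabó, 2026).

The theory of Lee et al. rests on *equivariance*: relabeling the nodes only relabels their diffusion coordinates. Spectral embeddings and rooted subgraph counts have the same property. In this paper we ask how much the test could gain from the best equivariant embedding and the best statistic. We measure this on two uniformly random graphs whose corresponding edges have correlation $\rho$.

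Two benchmarks are known. With both graphs in hand, the detection threshold is $\rho\asymp1/n$ (Song, Priebe and Tang, 2023). With $b$ bits per node, the problem becomes one of testing under communication constraints (Ahlswede and Csiszár, 1986). Strong data processing then shows that $\rho\gtrsim(nb)^{-1/2}$ is necessary, even with interaction (Hadar et al., 2019). This is the best earlier lower bound that we know for our problem. It is tight for encoders that may use the labels, because node $i$ can record its edges to $i+1,\dots,i+b$ modulo $n$.

We prove that for equivariant embeddings with $b_1,b_2\le n$ bits per node and no shared randomness, the threshold is

$$\rho\asymp(n+b_1b_2)^{-1/2}.$$

At $b_1=b_2=\sqrt n$ this is $n^{-1/2}$, whereas the earlier bound is $n^{-3/4}$. With $o(\sqrt n)$ bits per node, no such embeddings have more asymptotic power than the degrees against $\rho=c/\sqrt n$.

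The test in our setting knows the node correspondence. This separates the problem from correlation detection for unlabeled graphs (Wu, Xu and Yu, 2023; Huang and Yang, 2026). The loss arises because the two embeddings cannot agree on which edges to describe. It resembles the gap between private and public randomness in distributed testing (Acharya, Canonne and Tyagi, 2020). Our proof starts from the level-$k$ inequality (Kahn, Kalai and Linial, 1988), which Gavinsky et al. (2008) applied to short messages, and it uses signed subgraph counts as in Janson (1994). The new step is to exploit equivariance at Fourier levels up to order $n$, losing only a constant factor per level.

Section 2 gives the background. Section 3 presents a test that attains the threshold, states the results and discusses their scope. Section 4 concludes, and the proofs are in Appendix A.

## 2 Preliminaries

### 2.1 Equivariant Embeddings

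An *embedding with $b\ge1$ bits per node* is a possibly randomized map from a simple graph on $[n]$ to $\mathbf U=(\mathbf u_1,\dots,\mathbf u_n)$, where each $\mathbf u_i$ lies in a fixed alphabet of at most $2^b$ symbols. It is *equivariant* if, for every permutation $\sigma$ of the nodes,

$$P(\mathbf U=\sigma u\mid\mathbf A=\sigma a)=P(\mathbf U=u\mid\mathbf A=a).$$

There is no limit on computation. Some limit on precision is needed, since one real number can encode a whole graph.

The diffusion map sends node $i$ to $(\lambda_1^t\phi_1(i),\dots,\lambda_q^t\phi_q(i))$, where $(\lambda_j,\phi_j)$ are leading eigenpairs of the random walk matrix. We choose an orthonormal basis of each eigenspace uniformly at random. For a simple eigenvalue this is a random sign, which does not affect distances. With coordinates stored to $s$ bits, the diffusion map is then an equivariant embedding with $b=qs$.

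### 2.2 Fourier Expansion

Encode the adjacency matrices by signs $\xi_{ij}=2\mathbf A^{(1)}_{ij}-1$ and $\eta_{ij}=2\mathbf A^{(2)}_{ij}-1$ for $i\ne j$, with zero diagonals. A set $S$ of node pairs is viewed as a graph with $|S|$ edges, and $V(S)$ is the set of their endpoints. Put $\xi_S=\prod_{e\in S}\xi_e$.

For independent uniform signs the $\xi_S$ are orthonormal. Every $f=\sum_S\hat f(S)\xi_S$ satisfies the hypercontractive inequalities (O'Donnell, 2014, Chapter 9)

$$\sum_S\delta^{|S|}\hat f(S)^2\le\|f\|_{1+\delta}^2\quad(0<\delta\le1),\qquad\|f\|_p^2\le\sum_S(p-1)^{|S|}\hat f(S)^2\quad(p\ge2).\tag{1}$$

In particular, $\|f\|_4^2\le3^k\|f\|_2^2$ if $f$ has degree at most $k$.

## 3 Two-Graph Dependence Testing

### 3.1 A Distance-Based Approach

**Input:** Two graphs on $[n]$, integer budgets $1\le b_1,b_2\le n$, and a threshold $\beta$.

**Step 1:** Embed the first graph into $\{\pm1\}^{q_1}$ by one of the following rules. Independently embed the second graph into $\{\pm1\}^{q_2}$ by the same rule.

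- *Degree rule* ($q_1=1$). Set $\mathbf u_i=\operatorname{sign}(\sum_j\xi_{ij})$, breaking ties by independent fair coins.
- *Projection rule* ($q_1=b_1$). Set $\Sigma=I+\xi/(6\sqrt n)$ if $\|\xi\|_{\rm op}\le3\sqrt n$, and $\Sigma=I$ otherwise. Draw $b_1$ independent $N(0,\Sigma)$ vectors, and let $\mathbf u_i$ list the signs of their $i$th entries. This is the rounding of Goemans and Williamson (1995).

**Step 2:** Compute

$$T=\sum_{i\ne j}\langle\mathbf u_i^{(1)},\mathbf u_j^{(1)}\rangle\langle\mathbf u_i^{(2)},\mathbf u_j^{(2)}\rangle.$$

Each inner product is an affine function of a Hamming distance, so $T$ is a statistic of the type introduced by Mantel (1967).

**Output:** Reject independence if $T>\beta n\sqrt{q_1q_2}$.

### 3.2 Theoretical Properties

We use the following conditions.

**(C1)** The pairs $(\xi_{ij},\eta_{ij})$, $i<j$, are independent. Each consists of two uniform signs with $\mathbb E\,\xi_{ij}\eta_{ij}=\rho$.

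**(C2)** $\mathbf U^{(1)}$ and $\mathbf U^{(2)}$ are equivariant embeddings of the respective graphs, with $b_1$ and $b_2$ bits per node and independent internal randomness.

Write $P_\rho$ for the law of the whole experiment and $Q_\rho$ for the law of $(\mathbf U^{(1)},\mathbf U^{(2)})$. The null hypothesis is $\rho=0$. Our main result is the lower bound.

**Theorem 1.** *There is an absolute constant $C_0\geq 1$ such that, under (C1) and (C2),*

$$\chi^2(Q_\rho\,\|\,Q_0)\le C_0\,\rho^2(n+b_1b_2)$$

*whenever the right side is at most $1$. In particular, if $\rho^2(n+b_1b_2)\to0$, the power of any test based on the embeddings exceeds its size by at most $o(1)$.*

The bound is attained for every pair of budgets.

**Theorem 2.** *For each $\varepsilon>0$ there are constants $\beta$ and $K$ with the following property. Assume (C1), $\rho>0$, and $\rho^2(n+b_1b_2)\ge K$ for integers $1\le b_1,b_2\le n$. Use the degree rule if $b_1b_2\le\sqrt K\,n$, and the projection rule otherwise. Then the embeddings satisfy (C2), and both error probabilities of the test in Section 3.1 are at most $\varepsilon$.*

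Below $\sqrt n$ bits per node we can identify the best power exactly. Let $d_i^{(1)}=(n-1)^{-1/2}\sum_j\xi_{ij}$, define $d_i^{(2)}$ from $\eta$ in the same way, and put

$$\Delta_n=n^{-1/2}\sum_id_i^{(1)}d_i^{(2)}.$$

Let $\Phi$ be the standard normal distribution function, and let $z_\alpha=\Phi^{-1}(1-\alpha)$.

**Theorem 3.** *Assume (C1) and (C2), with $b_1,b_2=o(\sqrt n)$ and $\rho=c/\sqrt n$ for a fixed $c>0$. Every sequence of tests based on the embeddings with asymptotic level $\alpha\in(0,1)$ has power at most*

$$\Phi(c-z_\alpha)+o(1).$$

*The test that rejects when $\Delta_n>z_\alpha$ has asymptotic level $\alpha$ and attains this power, using $\lceil\log_2n\rceil$ bits per node.*

The next corollary covers diffusion maps and graphs with latent structure.

**Corollary 1.**

*(1) Assume (C1), and embed each graph by a diffusion map as in Section 2.1, with any diffusion time and at most $q$ coordinates of $s$ bits each. If $|\rho|=o(\min\{n^{-1/2},(qs)^{-1}\})$, the power of any test based on these maps exceeds its size by at most $o(1)$. If $qs=o(\sqrt n)$, the envelope of Theorem 3 applies.*

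*(2) Let $z_1,\dots,z_n,z_1',\dots,z_n'$ be independent and uniform on $[0,1]$, and let $\Gamma_1,\Gamma_2$ be graphons with values in $[\kappa,1-\kappa]$, where $\kappa>0$. In place of (C1), suppose that given these positions the pairs $(\mathbf A^{(1)}_{ij},\mathbf A^{(2)}_{ij})$ are independent, with means $\Gamma_1(z_i,z_j)$ and $\Gamma_2(z_i',z_j')$ and correlation $\rho$. Then Theorem 1 holds with $C_0/\kappa^2$ in place of $C_0$.*

### 3.3 Discussions

The first Fourier level explains the form of the threshold. Under node permutations, linear functions of the edges split into the span of the degrees, of dimension $n$, and an irreducible space of dimension $n(n-3)/2$. Both embeddings can cheaply retain the first part, which gives the term $n$. On the second part, equivariance spreads the $nb$ bits evenly, so a fraction $O(b/n)$ of the variance in each direction is retained. The two embeddings then overlap in about $n^2(b_1/n)(b_2/n)=b_1b_2$ directions.

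This calculation alone does not prove the bound. At the threshold with $b_1=b_2\ge\sqrt n$, the ordinary level-$k$ inequality becomes effective only when $k$ is of order $n$. Lemmas 2 and 3 control the levels in between.

The loss requires both graphs to be compressed. For $b_2=n$ the threshold is of order $(nb_1)^{-1/2}$, as it is for encoders that use the labels. A shared random ordering of the nodes also removes the loss, because it can serve as a labeling. Shared randomness does not help if (C2) holds for each of its values, as one sees by conditioning.

Our results concern the two-graph test and vanishing edge correlation. They do not address the test between a graph and nodal attributes, or consistency against a fixed dependence between latent positions.

## 4 Conclusion

For uniformly random graphs, separate equivariant embeddings detect edge correlation down to order $(n+b_1b_2)^{-1/2}$ and no further. An improvement on the degree test therefore needs at least order $\sqrt n$ bits per node for one of the graphs, or some coordination between the embeddings.

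Three questions remain open. We have not shown whether the eigenvector-based diffusion map itself attains the threshold. For general graphons we have proved only the lower bound. Sparse graphs are not covered.

## A Proofs

Throughout, $C$ is an absolute constant that may change from line to line, and $(x)_r=x(x-1)\cdots(x-r+1)$. Norms and inner products of random variables are taken under $P_0$.

### Proof of Theorem 1

The likelihood ratio of the two graphs is $\prod_e(1+\rho\xi_e\eta_e)$. Conditioning on the embeddings gives

$$L:=\frac{dQ_\rho}{dQ_0}=1+\sum_{k\ge1}\rho^kL_k,\qquad L_k=\sum_{|S|=k}\mathbb E[\xi_S\mid\mathbf U^{(1)}]\;\mathbb E[\eta_S\mid\mathbf U^{(2)}].$$

Each $L_k$ has mean zero under $P_0$. When only one graph is involved we write $(\xi,\mathbf U,b)$, and superscripts distinguish the graphs when needed. Put $\Pi h=\mathbb E[h\mid\mathbf U]$ and $M(S,S')=\langle\Pi\xi_S,\Pi\xi_{S'}\rangle$. Then

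$$\langle L_k,L_l\rangle=\sum_{|S|=k,\ |S'|=l}M^{(1)}(S,S')\,M^{(2)}(S,S').\tag{2}$$

By equivariance, $(\sigma\xi,\sigma\mathbf U)$ has the law of $(\xi,\mathbf U)$. Hence $M(\sigma S,\sigma S')=M(S,S')$.

We state three lemmas. The first is a standard form of the level-$k$ inequality.

**Lemma 1.** *Let $\zeta$ be a vector of independent uniform signs, and let $\mathbf U$ be any random variable with at most $2^{nb}$ values, where $b\ge1$. For $k\ge1$,*

$$\sum_{|S|=k}\big\|\mathbb E[\zeta_S\mid\mathbf U]\big\|_2^2\le\big(e^2b\max\{1,n/k\}\big)^k.$$

By Cauchy–Schwarz and the independence of the embeddings under $P_0$, this implies

$$\|L_k\|_2^2\le\big(e^4b_1b_2\max\{1,n/k\}^2\big)^k.\tag{3}$$

Now let $1\le k\le n/32$ and $0\le j\le2k$. Put $m=\lfloor n/4\rfloor$, so that $m-2k\ge n/8$ and $3m+j\le n$. Fix a set $J$ of $j$ nodes, called *roots*. A *$(k,j)$-type* is an orbit of $k$-edge graphs $S$ with $V(S)\supseteq J$ under the permutations that fix every root. The other nodes of $S$ are *free*. Each type has a representative on a fixed set of $2k$ nodes, so there are at most $\binom{2k^2}{k}\le(2ek)^k$ types.

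Fix a set $N$ of $m$ nodes disjoint from $J$. Let $c_\tau$ be the number of members of the type $\tau$ whose free nodes lie in $N$. Let $\psi_\tau=c_\tau^{-1/2}\sum\xi_S$, summed over those members. The $\psi_\tau$ are orthonormal, so the matrix

$$G_{k,j}(\tau,\tau')=\langle\Pi\psi_\tau,\Pi\psi_{\tau'}\rangle$$

satisfies $0\preceq G_{k,j}\preceq I$. By equivariance it does not depend on where the roots and $N$ are placed. Define

$$a_{k,j}^2=\binom nj\|G_{k,j}\|_F^2,\qquad R_{k,l,j}=\sum_{\substack{|S|=k,\ |S'|=l\\ |V(S)\cap V(S')|=j}}M(S,S')^2.$$

**Lemma 2.** *For $1\le k,l\le n/32$ and $j\le2\min\{k,l\}$, we have $R_{k,l,j}\le C^{k+l}a_{k,j}a_{l,j}$. Moreover, for a $(k,j)$-type $\tau$ and an $(l,j)$-type $\tau'$,*

$$\sum_{\substack{S\in\tau,\ S'\in\tau'\\ V(S)\cap V(S')=J}}M(S,S')^2\le C^{k+l}\,G_{k,j}(\tau,\tau)\,G_{l,j}(\tau',\tau').\tag{4}$$

**Lemma 3.** *For $1\le k\le n/32$ and $r=\max\{j-k,0\}$,*

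$$\max_\tau G_{k,j}(\tau,\tau)\le C^k(b/n)^r,\qquad\|G_{k,j}\|_{\rm op}\le C^k(kb/n)^r.$$

We have $\|G\|_F^2\le\|G\|_{\rm op}\operatorname{tr}G$ and $\binom nj\le e^k(n/k)^j$. Lemma 3 and the count of types therefore give

$$a_{k,j}^2\le(Cn)^k\times\begin{cases}(k/n)^{k-j},&j\le k,\\(b^2/n)^{j-k},&j>k.\end{cases}\tag{5}$$

Group the terms of (2) by $j=|V(S)\cap V(S')|$, and apply Cauchy–Schwarz and Lemma 2. For $k\le n/32$ this yields

$$\|L_k\|_2^2\le C^k\sum_{j=0}^{2k}a_{k,j}^{(1)}a_{k,j}^{(2)}\le\big(C(n+b_1b_2)\big)^k.\tag{6}$$

For $k>n/32$ the last bound follows from (3). Thus $\|L-1\|_2\le\sum_{k\ge1}x^k$, where $x^2=C\rho^2(n+b_1b_2)$. If $x\le1/2$, then $\chi^2(Q_\rho\|Q_0)=\|L-1\|_2^2\le4x^2$. Finally, power minus size is at most $\|L-1\|_2$. ∎

### Proof of Lemma 1

For $p_u=P(\mathbf U=u)>0$, let $f_u=P(\mathbf U=u\mid\zeta)/p_u$. Then $0\le f_u\le1/p_u$, $\mathbb Ef_u=1$, and $\hat f_u(S)=\mathbb E[\zeta_S\mid\mathbf U=u]$. By (1),

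$$\delta^k\sum_{|S|=k}\hat f_u(S)^2\le p_u^{-2\delta/(1+\delta)}.$$

Average over $u$ with weights $p_u$. Since $2\delta/(1+\delta)\le1$, Jensen's inequality bounds the average of the right side by $e^{2\delta nb}$. Now take $\delta=\min\{k,n\}/(nb)$. ∎

### Proof of Lemma 2

The pairs in (4) form one orbit, so $M$ takes a single value $\mu$ on them. Suppose that $\tau$ and $\tau'$ have $f$ and $f'$ free nodes, and $g$ and $g'$ automorphisms fixing the roots. Then $c_\tau=(m)_f/g$ and $c_{\tau'}=(m)_{f'}/g'$. The number of pairs is

$$(n-j)_{f+f'}/(gg')\le8^{f+f'}c_\tau c_{\tau'}.$$

Define $\psi'_{\tau'}$ using a set $N'$ of $m$ nodes disjoint from $J\cup N$. Then $\langle\Pi\psi_\tau,\Pi\psi'_{\tau'}\rangle=\mu\sqrt{c_\tau c_{\tau'}}$. So the left side of (4) is at most $64^{k+l}\langle\Pi\psi_\tau,\Pi\psi'_{\tau'}\rangle^2$, and Cauchy–Schwarz gives (4).

For matrices $X,Y$ we have $\|X^\top Y\|_F^2=\operatorname{tr}(XX^\top YY^\top)\le\|X^\top X\|_F\|Y^\top Y\|_F$. Hence

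$$\sum_{\tau,\tau'}\langle\Pi\psi_\tau,\Pi\psi'_{\tau'}\rangle^2\le\|G_{k,j}\|_F\|G_{l,j}\|_F.$$

Summing over the $\binom nj$ choices of $J$ proves the bound on $R_{k,l,j}$. ∎

### Proof of Lemma 3

The case $r=0$ follows from $G_{k,j}\preceq I$, so assume $r\ge1$.

*Step 1: matchings are hard to predict.* Let $N_1,N_2$ be disjoint sets of $m$ nodes. Let $\omega$ consist of all signs except those joining $N_1$ to $N_2$. Let $\omega_0$ consist of the signs with both ends outside $N_1\cup N_2$. We claim that every matching $F$ of $\nu\le n/32$ edges between $N_1$ and $N_2$ satisfies

$$\mathbb E\big[\,\mathbb E(\xi_F\mid\mathbf U,\omega)^2\,\big|\,\omega_0\big]\le(C_1b/n)^{\nu},\qquad C_1=64e^2.\tag{7}$$

Lemma 1, applied conditionally on $\omega$, bounds the sum of the left side over all such $F$ by $(e^2nb/\nu)^\nu$. Permutations within $N_1$ and within $N_2$ preserve the law of $(\xi,\mathbf U)$, fix $\omega_0$, and preserve the $\sigma$-field generated by $(\mathbf U,\omega)$. They act transitively on these matchings, so all summands are equal. There are $(m)_\nu^2/\nu!\ge(n/8)^{2\nu}\nu^{-\nu}$ summands, which proves (7).

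*Step 2: every type contains a matching of $r$ edges.* A connected component with $g$ edges contains at most $g$ roots, unless it is a tree lying inside $J$, in which case it contains $g+1$. Since $j=k+r$, every type has at least $r$ tree components inside $J$.

For each type choose $r$ such trees and one leaf in each, and call the neighbor of that leaf the *anchor*. Let $J_1$ be the set of anchors, $J_2$ the chosen leaves, and $J_3$ the other nodes of these trees. Note that $|J_3|\le k$. There are at most $4^{2k}$ triples $(J_1,J_2,J_3)$. By Cauchy–Schwarz, at the cost of this factor, it suffices to bound $\|\Pi h\|_2^2/\|h\|_2^2$ when $h$ is a linear combination of $\psi_\tau$ with a common triple.

Choose $N_1\supseteq J_1\cup J_3$ and $N_2\supseteq J_2$, avoiding $N$ and all other roots. Then

$$h=\sum_{F\in\mathcal F}\xi_Fw_F,$$

where $\mathcal F$ is a set of at most $r!$ perfect matchings between $J_1$ and $J_2$, and each $w_F$ is a function of $\omega$. For fixed $\omega_0$, each $w_F$ is a linear combination of monomials $\xi_H$, where $H$ is a spanning forest of $J_1\cup J_3$ with one anchor in each tree. Put

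$$W=\sum_Fw_F^2=\mathbb E[h^2\mid\omega],\qquad Z=\min\Big\{1,\ \sum_{F\in\mathcal F}\mathbb E\big[\mathbb E(\xi_F\mid\mathbf U,\omega)^2\mid\omega\big]\Big\}.$$

The quantity $\mathbb E[\mathbb E(h\mid\mathbf U,\omega)^2\mid\omega]$ is at most $W$ by Jensen's inequality. By Cauchy–Schwarz it is also at most $W$ times the sum in the definition of $Z$. Together with (7), this gives

$$\|\Pi h\|_2^2\le\mathbb E[WZ],\qquad\mathbb E[Z\mid\omega_0]\le|\mathcal F|\,(C_1b/n)^r.\tag{8}$$

If $h=\psi_\tau$, there is only one $F$ and one $H$. Then $W$ depends only on $\omega_0$ and has mean $1$, so (8) proves the bound on the diagonal.

*Step 3: symmetrization.* For general $h$, condition on $\omega_0$ throughout this step. Permutations of $N_1\setminus J_1$ fix every $F\in\mathcal F$, so by equivariance they leave $Z$ unchanged. Therefore $\mathbb E[WZ]=\mathbb E[\overline WZ]$, where $\overline W$ is the average of $W$ over these permutations.

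Every monomial of $W$ has the form $\xi_D$ with $D=H\triangle H'$. Let $s(D)=|V(D)\setminus J_1|$, and root each tree at its anchor. Each edge of $D$ joins a node of $V(D)\setminus J_1$ to its parent in $H$ or in $H'$. Hence $|D|\le2s(D)$.

Let $O$ be the orbit of $D$, and write $s=s(D)$. The coefficient $\hat W$ vanishes on the members of $O$ that have a node outside $J_1\cup J_3$. The remaining members form a fraction

$$\binom{|J_3|}{s}\Big/\binom{m-r}{s}\le(8k/n)^s$$

of $O$. By Cauchy–Schwarz,

$$\sum_{D\in O}\hat{\overline W}(D)^2=\frac1{|O|}\Big(\sum_{D\in O}\hat W(D)\Big)^2\le(8k/n)^s\sum_{D\in O}\hat W(D)^2.$$

Take $p=1+\sqrt{n/(8k)}\ge3$, so that $(p-1)^{2s}(8k/n)^s=1$. Two applications of (1) give

$$\|\overline W\|_p\le\|W\|_2\le\sum_F\|w_F\|_4^2\le3^k\,\mathbb EW.$$

Since $0\le Z\le1$ and $|\mathcal F|\le k^r$, Hölder's inequality and (8) yield

$$\mathbb E[WZ]\le3^k\,(\mathbb EW)\,(C_1kb/n)^{r(1-1/p)}\le3^k\,(\mathbb EW)\,(C_1kb/n)^r(n/k)^{r/p}.$$

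By the choice of $p$, the number $(n/k)^{1/p}$ is bounded by an absolute constant. Averaging over $\omega_0$ proves the bound on the operator norm. ∎

### Proof of Theorem 2

Both rules satisfy (C2) by construction. Take $K\ge1$. Since $n+n^2\ge K$, a large $K$ forces $n$ to be large.

*Degree rule.* Here $\rho^2n\ge\sqrt K/2$. We have $T=Y^2-n$, where $Y=\sum_iY_i$ and $Y_i=\mathbf u_i^{(1)}\mathbf u_i^{(2)}$. Let $f=\operatorname{sign}(\sum_j\xi_{1j})$, with $\operatorname{sign}0=0$. Then $\mathbb E_0Y_1=0$, and

$$\mathbb E_\rho Y_1=\sum_S\rho^{|S|}\hat f(S)^2\ge\frac{\rho}{n-1}\Big(\mathbb E\Big|\sum_j\xi_{1j}\Big|\Big)^2\ge\frac\rho3.$$

The last step uses $(\mathbb E|X|)^2\ge(\mathbb EX^2)^3/\mathbb EX^4$.

Given $(\xi_{12},\eta_{12})$, the variables $Y_1$ and $Y_2$ are independent. One edge can affect the sign of a row sum only if the other terms sum to $-1$, $0$ or $1$. So their conditional means vary by $O(n^{-1/2})$, and $|\operatorname{Cov}(Y_1,Y_2)|\le C/n$. Thus $\operatorname{Var}Y\le Cn$ under both hypotheses. Chebyshev's inequality gives the claim when first $\beta$ and then $K$ are large.

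*Projection rule.* Here $b_1,b_2>\sqrt K$ and $\lambda:=\rho\sqrt{b_1b_2}\ge\sqrt{K/2}$. Let $\mathcal G$ be the event that both sign matrices have operator norm at most $3\sqrt n$. Its probability tends to $1$, because $\|\xi\|_{\rm op}/\sqrt n\to2$ in probability (Füredi and Komlós, 1981).

Let $x,y\in\{\pm1\}^n$ be one coordinate column of each embedding. On $\mathcal G$, the arcsine formula for Gaussian signs gives, for $i\ne j$,

$$\mathbb E[x_ix_j\mid\xi]=\theta\xi_{ij},\qquad\mathbb E[y_iy_j\mid\eta]=\theta\eta_{ij},\qquad\theta=\frac2\pi\arcsin\frac1{6\sqrt n}.$$

We also have $\mathbb E[\langle x,y\rangle^4\mid\xi,\eta]\le Cn^2$. To see this, fix $y$ and write the Gaussian vector behind $x$ as $g+g'$, with independent $g\sim N(0,I/2)$ and $g'\sim N(0,\Sigma-I/2)$. Note that $0\preceq\Sigma-I/2\preceq I$. Given $g'$, the sum $\langle x,y\rangle$ has independent bounded terms. Its conditional mean is a centered, $C\sqrt n$-Lipschitz function of $g'$. Hoeffding's inequality and Gaussian concentration give the bound.

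The statistic $T$ is the sum of $\langle x,y\rangle^2-n$ over all $b_1b_2$ pairs of columns. On $\mathcal G$, therefore,

$$\mathbb E[T\mid\xi,\eta]=b_1b_2\theta^2\sum_{i\ne j}\xi_{ij}\eta_{ij},$$

$$\operatorname{Var}(T\mid\xi,\eta)\le Cb_1b_2n^2+b_1b_2\theta^2\,\mathbb E\big[b_2(x^\top\eta x)^2+b_1(y^\top\xi y)^2\mid\xi,\eta\big].$$

Given $(\xi,x)$, the $\eta_e$ are independent with means $\rho\xi_e$. Hence $\mathbb E[1_{\mathcal G}(x^\top\eta x)^2]\le9\rho^2n^3+2n^2$, and the same holds for $y^\top\xi y$. Also, $\sum_{i\ne j}\xi_{ij}\eta_{ij}$ has mean $n(n-1)\rho$ and variance at most $2n^2$. Since $b_1,b_2\le n$, we obtain

$$\mathbb E_\rho\bigg[1_{\mathcal G}\Big(\frac T{n\sqrt{b_1b_2}}-(n-1)\theta^2\lambda\Big)^2\bigg]\le C\Big(1+\frac{\lambda^2}{b_1}+\frac{\lambda^2}{b_2}\Big).$$

This also holds under the null, with $\lambda=0$. The factor $(n-1)\theta^2$ is bounded below by a positive constant, so Chebyshev's inequality again gives the claim. ∎

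### Proof of Theorem 3

Append each node's degree to its embedding. This preserves (C2), with a common budget $b=o(\sqrt n)$, and makes $\Delta_n$ a function of the embeddings. Put $k_n=\lceil2e^2cb\sqrt n\rceil=o(n)$. We need two lemmas in this regime.

**Lemma 4.** *For each $\varepsilon>0$ there is $k_0$ such that, for all large $n$, we have $a_{k,j}^2\le(\varepsilon n)^k$ for all $k_0\le k\le k_n$ and all $j$.*

**Lemma 5.** *For fixed $k,l\ge1$, $\ \limsup_n n^{-(k+l)/2}|\langle L_k,L_l\rangle|\le1\{k=l\}/k!$.*

For a suitable $k_0$ and all large $n$, we have $\rho^k\|L_k\|_2\le2^{-k}$ for every $k\ge k_0$. For $k>k_n$ this follows from (3). For $k\le k_n$ it follows from Lemma 4 and the first inequality in (6). Truncating the expansion of $L$ at an arbitrarily large fixed level and using Lemma 5, we get

$$\limsup_n\|L\|_2^2\le\sum_{k\ge0}\frac{c^{2k}}{k!}=e^{c^2}.\tag{9}$$

Write $d_i=d_i^{(1)}$. Given $\xi$, the statistic

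$$\Delta_n=\sum_{i<j}\eta_{ij}\,\frac{d_i+d_j}{\sqrt{n(n-1)}}$$

is a sum of independent terms bounded by $2/\sqrt n$. Its conditional mean and variance are

$$\frac\rho{\sqrt n}\sum_id_i^2\qquad\text{and}\qquad(1-\rho^2)\,\frac{(n-2)\sum_id_i^2+(\sum_id_i)^2}{n(n-1)}.$$

The $d_i^2$ are uncorrelated, with mean $1$ and variance at most $2$, and $\mathbb E(\sum_id_i)^2=2n$. By the Lindeberg theorem, $\Delta_n$ converges in law to $N(0,1)$ under $P_0$ and to $N(c,1)$ under $P_\rho$. This proves the claim about the degree test.

Let $g(x)=e^{cx-c^2/2}$ and $g_B=\min\{g,B\}$, and let $X$ be standard normal. Then $\mathbb E_0[Lg_B(\Delta_n)]=\mathbb E_\rho g_B(\Delta_n)\to\mathbb E[g(X)g_B(X)]$. Since $\mathbb Eg(X)^2=e^{c^2}$, inequality (9) gives

$$\limsup_n\|L-g_B(\Delta_n)\|_2^2\le\mathbb E\big(g(X)-g_B(X)\big)^2.$$

Every test $\varphi$ based on the embeddings satisfies

$$\mathbb E_\rho\varphi\le g(z_\alpha)\,\mathbb E_0\varphi+\mathbb E_0\big(g_B(\Delta_n)-g(z_\alpha)\big)_++\|L-g_B(\Delta_n)\|_2.$$

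Let $n\to\infty$ and then $B\to\infty$. The upper limit of the power is at most $\mathbb E[g(X)1\{X>z_\alpha\}]=\Phi(c-z_\alpha)$. ∎

### Proof of Lemma 4

We first note a consequence of (7). Suppose that $\tau$ contains a matching $F$ inside $J$ that is *induced*, meaning that no other edge of $\tau$ has both ends in $V(F)$. Put one end of each edge of $F$ in $N_1$ and the other in $N_2$, and keep $N$ and all other roots outside these sets. Then $\psi_\tau=\xi_Fw$, where $w$ is a function of $\omega$ with norm $1$ and degree at most $k$. By Cauchy–Schwarz, (1) and (7),

$$G_{k,j}(\tau,\tau)\le\mathbb E\big[w^2\,\mathbb E(\xi_F\mid\mathbf U,\omega)^2\big]\le3^k(C_1b/n)^{|F|/2}.\tag{10}$$

Fix $\delta\in(0,1)$ and put $\gamma=\delta^2/12$. If $|j-k|\ge\gamma k$, the lemma follows from (5), because $k_n/n\to0$ and $b^2/n\to0$. Otherwise $r=\max\{j-k,0\}<\gamma k$, and we divide the types into three classes.

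(a) *Types with a matching of $\nu\ge\delta k$ edges inside $J$.* Say that two edges of the matching conflict if another edge joins them. There are at most $k$ conflicts. By Turán's theorem there is a conflict-free set of size at least $\nu^2/(\nu+2k)\ge4\gamma k$, and it is an induced matching. By (10), these types contribute at most $(Ck)^k(b/n)^{r+\gamma k}$ to $\operatorname{tr}G_{k,j}$.

(b) *Other types with at most $\delta k$ free nodes.* The free nodes and the endpoints of a maximal matching inside $J$ form a set of at most $3\delta k$ nodes that meets every edge. So there are at most $2^{2k}\binom{\lfloor6\delta k^2\rfloor}{k}\le(C\delta k)^k$ such types.

(c) *The remaining types.* Choose a spanning forest with exactly one root per tree in each component that has roots, and a spanning tree in each other component. Its number of edges $g$ is at least half the number of free nodes, so $g\ge\delta k/2$. Up to relabeling of the free nodes, the forest is described by an ordered list of plane trees with at most $2k$ nodes in total, the first $j$ of them planted at the roots. There are at most $C^k$ such lists. The other edges can be chosen in at most $\binom{2k^2}{k-g}\le e^k(2k)^{k-g}$ ways. So there are at most $(Ck)^kk^{-\delta k/2}$ such types.

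Apply the diagonal bound of Lemma 3 to classes (b) and (c). This gives

$$\operatorname{tr}G_{k,j}\le(Ck)^k(b/n)^r\big\{(b/n)^{\gamma k}+\delta^k+k^{-\delta k/2}\big\}.$$

The operator bound of Lemma 3 gives $a_{k,j}^2\le(Cn/k)^k\,b^r\operatorname{tr}G_{k,j}$. Since $b^2\le n$ for large $n$,

$$a_{k,j}^2\le(Cn)^k\big\{(b/n)^{\gamma k}+\delta^k+k^{-\delta k/2}\big\}.$$

Choose $\delta$ small, then $k_0$ large, and then $n$ large. ∎

### Proof of Lemma 5

By (5), $a_{k,j}^2=O(n^k)$, and $a_{k,j}^2=o(n^k)$ if $j\ne k$. By Lemma 2, the terms of (2) with overlap size $j$ sum to $o(n^{(k+l)/2})$ unless $j=k=l$. It remains to treat that case.

Let $\tau_0$ be the $(k,k)$-type that joins each root to its own free node. We claim that $G_{k,k}(\tau,\tau)\to0$ for every $\tau\ne\tau_0$. If $\tau$ has an edge inside $J$, this is (10) with $|F|=1$. Otherwise every edge contains exactly one root, every root has degree one, and two roots $i,i'$ share a neighbor. Then

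$$\psi_\tau=\sum_{v\in N}\xi_{iv}\xi_{i'v}\,y_v,$$

where $y_v$ is a polynomial of degree $k-2$ in the signs between $N$ and the other roots, and $\mathbb Ey_v^2=1/m$. By (1),

$$\mathbb E\max_vy_v^2\le\Big(\sum_v\mathbb Ey_v^4\Big)^{1/2}\le3^km^{-1/2}.$$

Take disjoint $m$-sets $N_1\ni i$ and $N_2\ni i'$ that avoid $N$ and the other roots. Let $\omega'$ consist of all signs except those between $N_1$ and $N$. Define the matrices

$$X=\big(\mathbb E[\xi_{av}\mid\mathbf U,\omega']\big)_{a\in N_1,\,v\in N},\qquad Y=(\xi_{va})_{v\in N,\,a\in N_2}.$$

Lemma 1 gives $\mathbb E[\|X\|_F^2\mid\omega']\le e^2nb$. Both $y$ and $Y$ are functions of $\omega'$, and they are independent. An $m\times m$ matrix of independent uniform signs satisfies $\mathbb E\|Y\|_{\rm op}^2\le Cm$ (Vershynin, 2018, Section 4.4). Averaging over the positions of $i$ in $N_1$ and $i'$ in $N_2$, we obtain

$$G_{k,k}(\tau,\tau)\le m^{-2}\,\mathbb E\|X\operatorname{diag}(y)\,Y\|_F^2=O(b/\sqrt n)\to0.$$

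This proves the claim.

By (4), only the pair $(\tau_0,\tau_0)$ can contribute at order $n^k$. Thus

$$\|L_k\|_2^2=\binom nk(n-k)_{2k}\,\mu^{(1)}\mu^{(2)}+o(n^k),\tag{11}$$

where $\mu$ is the value of $M(S,S')$ for $S,S'\in\tau_0$ with $V(S)\cap V(S')=J$. To bound $\mu$, note that

$$0\le\sum_{S,S'\in\tau_0}M(S,S')=\Big\|\Pi\sum_{S\in\tau_0}\xi_S\Big\|_2^2\le n^k.$$

For $r\ge1$, this sum has $O(n^{2k-r})$ pairs with overlap size $k+r$. The orbit of such a pair under all node permutations has size of order $n^{3k-r}$, and $R_{k,k,k+r}=o(n^k)$. Each such pair therefore has $|M(S,S')|=o(n^{-k+r/2})$, and together they contribute $o(n^k)$. The other $(n-k)_{2k}$ pairs have value $\mu$, so $|\mu|\le(1+o(1))n^{-k}$. Substituting in (11) proves the lemma. ∎

### Proof of Corollary 1

(1) Pad the maps with zeros to $q$ coordinates, and apply Theorems 1 and 3 with $b_1=b_2=qs$.

(2) The hypothesis $C_0\kappa^{-2}\rho^2(n+b_1b_2)\le1$ implies $|\rho|\le\kappa$. Draw $(\xi,\eta)$ from (C1) with correlation $\rho/\kappa$, and draw the latent positions independently. Write $\Gamma=\Gamma_1(z_i,z_j)$, and include the edge $ij$ in the first graph, independently of all other choices, with probability

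$$\Gamma+\xi_{ij}\sqrt{\kappa\,\Gamma(1-\Gamma)}.$$

This lies in $[0,1]$ because $\kappa\le\Gamma\le1-\kappa$. Build the second graph from $\eta$, $z'$ and $\Gamma_2$ in the same way. Given the positions, the edge pairs are independent, with the required means and correlation $\rho$.

The two constructions are equivariant and use independent randomness. Composing them with the given embeddings produces embeddings of $\xi$ and $\eta$ that satisfy (C2). Theorem 1 with correlation $\rho/\kappa$ gives the result. ∎
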